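# Stabilizing piecewise affine laws and parametric linear programs on unbounded invariant polyhedra: existence with polynomial transients

Claude

*Autonomous unpublished manuscript*

***Abstract*— Inverse parametric programming turns a given continuous piecewise affine (PWA) control law on an unbounded polyhedron into one linear program. This paper asks when a stabilizing law of this kind exists. We consider a discrete-time linear system with arbitrary polyhedral state and input constraints, on a controlled invariant polyhedron $X$. We prove that a PWA law with finitely many regions stabilizes $X$ with polynomial transients if and only if every state can be steered to the origin with subexponential transients. If the inputs are bounded, or the recession cone of $X$ is a subspace, null controllability alone suffices. In all cases it suffices to cover any polyhedral subset of $X$ whose nonzero recession directions are relatively interior to those of $X$. When the origin is interior to the constraints, a finite test decides whether a law with polynomial transients exists on $X$.**

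## I. INTRODUCTION

Inverse parametric programming looks for an optimization problem whose solution is a prescribed feedback law. It was initiated for convex programs in [2] and made constructive for PWA laws in [9] and through convex liftings. Nguyen, Olaru and Rodriguez-Ayerbe [14] extended the lifting construction to unbounded polyhedra. Thus one linear program of fixed size can control a plant on an unbounded set, *provided that a suitable PWA law exists there*. The usual predictive control designs do not settle this, since the horizon they need generally grows with the initial state.

Existence is classical in two cases. On polytopes it follows from vertex control and contractive sets [8], [6]. On the whole space, with bounded inputs and no other constraint, it follows from nested saturations [18], [17], [20]. Joint state and input constraints are studied in [16], with results that depend on invertibility properties of the constraints. For non-right-invertible constraints, [19] obtains semi-global stabilization, that is, one controller for each compact set. Spectral conditions for open-loop controllability or stabilizability under conic or convex constraints are given in [1], [11], [7], under assumptions on the domain. To our knowledge, these works do not yield a law with finitely many regions on a general unbounded polyhedron.

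This paper supplies such a law. The constraints may be mixed, one-sided and unbounded, and the origin may lie on their boundary. For a controlled invariant polyhedron $X$, we prove three results.

- **Theorem 1.** If $X$ is null controllable, every polyhedral subset whose nonzero recession directions lie in the relative interior of those of $X$ is covered by a stabilizing PWA law.
- **Theorem 2.** A stabilizing PWA law with polynomial transients exists on all of $X$ exactly when $X$ is null controllable with subexponential transients. The condition on transients is automatic for bounded inputs, and also when the recession cone is a subspace, for instance when $X=\mathbb R^n$. Both classical existence statements are special cases.
- **Theorem 3.** If the origin is interior to the constraints, the condition of Theorem 2 is decidable for rational data. In contrast, stability of a *given* linear predictive controller is undecidable [13].

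We do not settle whether null controllability alone always gives a PWA law on all of $X$ when exponential transients are unavoidable.

The controller minimizes finitely many norms in lexicographic order, an idea borrowed from ranking functions in program termination [4]. The main work is to show that finitely many suffice.

## II. PROBLEM FORMULATION

### A. Generalities and basic notions

We write $|\cdot|$ for the Euclidean norm, $\operatorname{ri}$ for the relative interior, and $P_\infty$ for the recession cone of a polyhedron $P$. The letter $c$ denotes positive constants that may change from line to line.

A *PWA map* is continuous and affine on each of finitely many polyhedra covering its domain. On a polyhedron it is Lipschitz. Any single-valued map whose graph is a finite union of polyhedra is PWA. Three standard facts are used.

- **(F1)** A polyhedron is the sum of a polytope and its recession cone. Linear maps send polyhedra to polyhedra and their recession cones to recession cones [15].
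- **(F2)** If $P$ is a polyhedron, $M$ is linear and $P\cap\ker M\ne\emptyset$, then $\operatorname{dist}(\xi,P\cap\ker M)\le c|M\xi|$ on $P$ [10].
- **(F3)** For a polyhedron $P$, the point of least norm in $\{y:(p,y)\in P\}$ is a PWA function of $p$, wherever this set is nonempty [3]. No constraint qualification is needed, since the optimality conditions describe its graph as a finite union of polyhedra.

For a relation $G\subset\mathbb R^n\times\mathbb R^n$, the set of successors of $x$ is $G(x)=\{x^+:(x,x^+)\in G\}$, and $G^L$ is the $L$-fold composition. A *trajectory* is a sequence with $x_{t+1}\in G(x_t)$.

*Definition 1:* A *process on $K$* is a polyhedral cone $G\subset K\times K$ whose projection on the first factor is $K$. It is *tempered* if, for every $v\in K$ and $\rho>1$, some trajectory from $v$ is $O(\rho^t)$.

### B. Problem formulation

Consider
$$x^+=Ax+Bu,\qquad (x,u)\in Z, \tag{1}$$
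where $Z\subset\mathbb R^n\times\mathbb R^m$ is a polyhedron containing the origin. Let $X$ be its projection on $\mathbb R^n$. The following is assumed throughout.

*Assumption 1:* $Ax+Bu\in X$ for all $(x,u)\in Z$.

Any controlled invariant polyhedron containing the origin fits this setting once membership of $x$ and $Ax+Bu$ is added to the constraints. Conversely, the domain of a recursively feasible parametric linear program is a controlled invariant polyhedron.

Put
$$\Gamma=\{(x,Ax+Bu):(x,u)\in Z\},\qquad K=X_\infty,\qquad G=\Gamma_\infty .$$
By (F1), $G$ is a process on $K$. We have $K\subset X$, $\Gamma+G=\Gamma$, and $s\Gamma\subset\Gamma$ for $0\le s\le1$. Write $\operatorname{Pre}(T)=\{x:\Gamma(x)\cap T\ne\emptyset\}$.

*Definition 2:* $X$ is *null controllable* if every $x_0\in X$ starts a $\Gamma$-trajectory converging to $0$. A *stabilizing law* on a polyhedron $X'$, with $0\in X'\subset X$, is a map $\kappa$ such that:

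- $\kappa(0)=0$, and $(x,\kappa(x))\in Z$ and $Ax+B\kappa(x)\in X'$ for all $x\in X'$;
- in closed loop, the origin is Lyapunov stable and attracts all of $X'$.

It has *polynomial transients* if $|x_t|\le c(1+t)^k|x_0|$ in closed loop, for some fixed $c$ and $k$.

**Problem statement:** Determine when (1) has a stabilizing PWA law, or equivalently a stabilizing law given by the $u$-component of the unique solution of
$$\min_{z\in\mathbb R,\;u\in\mathbb R^m} z\quad\text{s.t.}\quad H_xx+H_zz+H_uu\le h_0. \tag{2}$$

## III. CONSTRUCTIVE SOLUTION

Subsection A introduces a finite certificate for the dynamics at infinity. Subsection B converts it into a controller, and Subsection C proves that it exists.

### A. Graded cones

In this subsection $G$ is any process.

*Definition 3:* The *graded cones* of $G$ are those obtained from $\{0\}$ by finitely many steps of the following kind. Let $Y$ be a polyhedral cone in some Euclidean space, and let $\Pi,M$ be linear maps. Suppose that every $y\in Y$ has a $y^+\in Y$ with
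$$(\Pi y,\Pi y^+)\in G,\qquad |My^+|\le|My|. \tag{3}$$
If $C'=\Pi(Y\cap\ker M)$ is graded, then $C=\Pi Y$ is graded. The union of all graded cones is denoted by $\mathcal N(G)$, or $\mathcal N$.

Every point of a graded cone has a successor in that cone. No decrease is required in (3).

**Proposition 1.**

(a) $\mathcal N$ is a convex cone, and each finite subset of $\mathcal N$ lies in a graded cone.

(b) Let $Y$ be a polyhedral cone and $\Pi,M$ linear maps with $\Pi(Y\cap\ker M)\subset\mathcal N$. Let $E\subset\mathcal N$ be a polyhedral cone. Suppose that every $y\in Y$ has $y^+\in Y$ and $d\in E$ with $(\Pi y,\Pi y^++d)\in G$ and $|My^+|\le|My|$. Then $\Pi Y\subset\mathcal N$.

(c) If $x$ has a successor in $\mathcal N$, then $x\in\mathcal N$.

(d) $\mathcal N(G^L)\subset\mathcal N(G)$ for every $L\ge1$.

*Proof:* (a) Let $D$ be graded. Replace the data of a step from $C'$ to $C$ by
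$$Y\times D,\qquad (y,d)\mapsto\Pi y+d,\qquad (y,d)\mapsto My. \tag{4}$$
This is a step from $C'+D$ to $C+D$. By induction, sums of graded cones are graded.

(b) By (a), some graded cone $D$ contains $E$ and $\Pi(Y\cap\ker M)$. Then (4) is a step from $D$ to $\Pi Y+D$.

(c) Apply (b) with $Y=\mathbb R_+$, $\Pi y=yx$, $My=y$ and $y^+=0$.

(d) Consider a step $(Y,\Pi,M)$ for $G^L$ from $C'$ to $C$, and assume inductively that $C'\subset\mathcal N(G)$. For $0\le i<L$ let
$$Y_i=\{(x,y):y\in Y,\ \Pi y\in G^i(x)\}.$$
On $Y_0\times\dots\times Y_{L-1}$, define $\hat\Pi=\sum_i x_i$ and $\hat M=(My_0,\dots,My_{L-1})$.

For $i\ge1$, one $G$-transition takes an element of $Y_i$ to $Y_{i-1}$ with the same $y$. It takes an element of $Y_0$ to $Y_{L-1}$, with $y$ replaced by $y^+$. Hence $|\hat M|$ need not increase. Where $\hat M$ vanishes, each $\Pi y_i$ lies in $C'$, so each $x_i$ lies in $\mathcal N(G)$ by (c). By (a) and (b), the image of $\hat\Pi$, which contains $C$, lies in $\mathcal N(G)$. ∎

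### B. From a graded cone to a linear program

Call a polytope $T\subset X$ *contractive* if it contains a neighbourhood of $0$ in $X$ and, for some $\lambda\in(0,1)$, every point of $T$ has a $\Gamma$-successor in $\lambda T$.

**Proposition 2.** If $X$ is null controllable, a contractive polytope exists.

*Proof:* This is the usual vertex argument [6]. Let $Q=X\cap[-1,1]^n$. Since $X$ coincides with a cone near $0$, the set $Q/2$ is a neighbourhood of $0$ in $X$. Choose trajectories $x^i_t$ from the vertices of $Q$ and $N\ge1$ with all $x^i_N\in Q/2$. Put
$$\lambda=2^{-1/N},\qquad w^i_t=\tfrac12\lambda^{-t}x^i_t,\qquad T=\operatorname{conv}\{w^i_t:t<N\}.$$
Then $w^i_N\in Q/2\subset T$. For $t<N$,
$$(w^i_t,\lambda w^i_{t+1})=\tfrac12\lambda^{-t}(x^i_t,x^i_{t+1})\in\Gamma .$$
Convexity finishes the proof. ∎

**Proposition 3.** Let $T$ be contractive, let $C$ be graded for $G=\Gamma_\infty$, and let $N\ge0$. Then $\operatorname{Pre}^N(T+C)$ carries a stabilizing PWA law with polynomial transients.

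*Proof:* *Step 1: a chain of polyhedra.* We construct polyhedra
$$\{0\}=T_{-1}\subset T_0\subset\dots\subset T_k=\operatorname{Pre}^N(T+C).$$
For each $j\ge0$ there will be a polyhedron $P_j$ and linear maps $\Pi_j,M_j$ with
$$T_j=\Pi_jP_j,\qquad T_{j-1}=\Pi_j(P_j\cap\ker M_j).$$
Define $W_j(x)=\min\{|M_j\xi|:\xi\in P_j,\ \Pi_j\xi=x\}$ on $T_j$. For some $\delta>0$, every $x\in T_j$ will have a successor $x^+\in\Gamma(x)\cap T_j$ with
$$W_j(x^+)\le\begin{cases}\lambda W_0(x),&j=0,\\ \max\{W_j(x)-\delta,0\},&j\ge1.\end{cases} \tag{5}$$

Take $T_0=T$ and $P_0=\{(x,s):0\le s\le1,\ x\in sT\}$, with $\Pi_0(x,s)=x$ and $M_0(x,s)=s$. Contractivity gives (5).

Next, let $\{0\}=C_0\subset\dots\subset C_q=C$ be the cones that produce $C$. Put $T_j=T+C_j$ for $1\le j\le q$. If the $j$th step has data $(Y,\Pi,M)$, take
$$P_j=T\times Y,\qquad \Pi_j(b,y)=b+\Pi y,\qquad M_j(b,y)=My.$$

Every $y\in Y$ splits as
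$$y=y'+y'',\qquad y',y''\in Y,\qquad My''=0,\qquad |y'|\le c|My|. \tag{6}$$
To see this, write $y=\sum\alpha_ig_i$ in the generators of $Y$. While the vectors $Mg_i$ with $\alpha_i>0$ have a nontrivial nonnegative dependence, move the largest possible multiple of it into $y''$. Each move shrinks the support. When no such dependence remains, compactness gives $\sum\alpha_i\le c|My|$, and there are finitely many supports.

Now let $x=b+\Pi y$ attain $W_j(x)$. Choose $b^+\in\Gamma(b)\cap\lambda T$ and $y^+$ as in (3), so that $x^+=b^++\Pi y^+\in\Gamma(x)$. Split $y^+=y'+y''$ by (6). Put $\theta=\min\{1,\delta/|My^+|\}$, with $\theta=1$ if $My^+=0$. The vector $\theta\Pi y'$ lies in $K$ and has norm at most $c\delta$. For small $\delta$ it therefore lies in $(1-\lambda)T$. Consequently, in
$$x^+=(b^++\theta\Pi y')+\Pi\big((1-\theta)y'+y''\big),$$
the first term lies in $T$. Thus $W_j(x^+)\le(1-\theta)|My^+|$, which gives (5).

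For the last $N$ levels, put $T_j=\operatorname{Pre}(T_{j-1})\supset T_{j-1}$ and $P_j=T_j\times T_{j-1}$, with $\Pi_j(x,x')=x$ and $M_j(x,x')=x-x'$. Here $W_j$ can be made zero in one step.

*Step 2: the law.* For $x\in T_k$, consider the constraints
$$(x,u)\in Z,\qquad \xi_j\in P_j\ \ (0\le j\le k),\qquad \Pi_k\xi_k=Ax+Bu.$$
Minimize lexicographically
$$|M_k\xi_k|,\ \ |\Pi_k\xi_k-\Pi_{k-1}\xi_{k-1}|,\ \ |M_{k-1}\xi_{k-1}|,\ \dots,\ |M_0\xi_0|,\ \ |u|. \tag{7}$$
Each stage finds the least-norm point of a polyhedron parametrized by $x$ and by the optimal vectors of the earlier stages. By (F3) and composition, all these vectors are PWA in $x$. Let $\kappa(x)$ be the last one, and put $f(x)=Ax+B\kappa(x)$. All objectives can vanish at $x=0$, so $\kappa(0)=0$.

If $x\in T_j$, the successor in (5) allows every objective preceding $|M_j\xi_j|$ to vanish. Hence $f(x)=\Pi_j\xi_j\in T_j$ at the optimum, and (5) holds with $x^+=f(x)$. Every closed-loop trajectory therefore reaches $T_0$ in finite time.

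By (F3), each $W_j$ is Lipschitz. By (F2), $\operatorname{dist}(x,T_{j-1})\le cW_j(x)$ on $T_j$. In particular $|x_t|\le c\lambda^t|x_0|$ for $x_0\in T_0$, so $\kappa$ is stabilizing.

*Step 3: transients.* Let $d_j=\operatorname{dist}(\cdot,T_j)$, and extend $W_j$ by composing it with the projection onto $T_j$. Compare $x\in T_k$ with that projection. Since $f$ is Lipschitz,
$$W_j(f(x))\le W_j(x)+c\,d_j(x),\qquad d_{j-1}(x)\le d_j(x)+cW_j(x).$$
Starting from $d_k=0$, downward induction gives $d_{j-1}(x_t)\le c(1+t)^{k-j}|x_0|$. The case $j=0$ is the required bound. ∎

The next statement is the inverse optimality property of [14]. We include a short proof that also covers polyhedra containing lines. It uses the decomposition of PWA functions into differences of convex ones [12], [9].

**Proposition 4.** A map $\kappa$ on a polyhedron $X'$ is PWA if and only if it is the $u$-component of the unique solution of a problem (2) with feasible parameter set $X'$.

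*Proof:* Let $h_i$ be the affine functions defining the regions of $\kappa$, and put $\varphi=\gamma\sum_i|h_i|$. For large $\gamma$, the convex creases of $\varphi$ dominate all gradient jumps of $\kappa$, so each $\varphi\pm\kappa_j$ is convex on $X'$. The constraints
$$x\in X',\qquad z\ge\varphi(x)\pm(\kappa_j(x)-u_j),\quad j=1,\dots,m,$$
are then polyhedral. The unique minimizer of $z$ is $(z,u)=(\varphi(x),\kappa(x))$.

Conversely, complementary slackness describes the graph of the solution of (2) as a finite union of polyhedra. ∎

### C. Existence of graded cones

*Definition 4:* A *barrier* for a process $G$ on $K$ is a Lipschitz, positively homogeneous function $\psi:K\to\mathbb R$ that is positive somewhere and satisfies $\psi(x^+)\ge\sigma\psi(x)$ on $G$ for some $\sigma>1$. It is *elementary* in either of two cases:

- $\psi$ is linear;
- $\psi=|\ell|$, where $\ell$ is a complex-valued linear function with $\ell(x^+)=\mu\ell(x)$ on $G$ and $|\mu|>1$.

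**Proposition 5.** A tempered process has no barrier. If $X$ is null controllable, then $\Gamma_\infty$ has no barrier.

*Proof:* If $\psi(v)>0$, every trajectory from $v$ satisfies $c|x_t|\ge\psi(x_t)\ge\sigma^t\psi(v)$. This proves the first claim.

For the second, extend $\psi$ to $\mathbb R^n$ by projection onto $K$. By (F1), $\Gamma$ lies within bounded distance of $G$. Hence $\psi(x^+)\ge\sigma\psi(x)-c$ on $\Gamma$. A large multiple of $v$ lies in $X$ and satisfies $\psi>c/(\sigma-1)$. Every $\Gamma$-trajectory from it diverges. ∎

**Proposition 6.** Let $G$ be a process on $K$ with no elementary barrier, and let $S=\operatorname{span}K$.

(a) Some linear map $\Lambda:S\to S$ with spectral radius at most $1$ has its graph in $\operatorname{span}G$.

(b) For every $\sigma>1$, one of the following holds:

- there is an $e$ with $(e,\sigma e)\in\operatorname{ri}G$;
- there is a nonzero linear function $p$ on $S$, nonnegative on $K$, with $p(x^+)\le\sigma p(x)$ on $G$ and strict inequality on $\operatorname{ri}G$.

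*Proof:* (a) The subspace $\operatorname{span}G\subset S\times S$ projects onto $S$. It thus has the form $\{(x,A_0x+w):x\in S,\ w\in U\}$ for a linear map $A_0$ and a subspace $U$. An uncontrollable eigenvalue $\mu$ of $(A_0,U)$ has a left eigenvector $\ell\neq0$ on $S$ with $\ell(x^+)=\mu\ell(x)$ on $G$. Hence $|\mu|\le1$, and pole placement gives $\Lambda$.

(b) Suppose that the subspace $\{(x,\sigma x):x\in S\}$ misses $\operatorname{ri}G$. Then some linear function vanishes on it and is positive on $\operatorname{ri}G$ [15, Theorem 11.2]. This function has the form $\sigma p(x)-p(x^+)$. Since $-p$ is not a barrier, $p\ge0$ on $K$. ∎

The following proposition is the core of the construction.

**Proposition 7.** Let $G$ be a process on $K$ with no barrier. There exist $\sigma>1$ and $e\in K$ such that
$$(e,\sigma e)\in G,\qquad K+\varepsilon e\subset\mathcal N\quad\text{for all }\varepsilon>0. \tag{8}$$
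In particular, $\operatorname{ri}K\subset\mathcal N$.

*Proof:* The last claim follows from (8), since $v-\varepsilon e\in K$ for $v\in\operatorname{ri}K$ and small $\varepsilon$. We prove (8) by induction on $\dim K$. For $K=\{0\}$, take $e=0$.

**Case 1:** *some linear function $\beta$, nonnegative and not identically zero on $K$, satisfies $\beta(x^+)\le\beta(x)$ on $G$.*

Let $F=K\cap\ker\beta$. Then $G'=\{(x,x^+)\in G:\beta(x)=0\}$ is a process on the proper face $F$.

We first show that $G'$ has no barrier. Suppose that $\psi$ is one, with rate $\tau>1$, and extend it by projection onto $F$. By (F2),
$$\psi(x^+)\ge\tau\psi(x)-c\beta(x)\quad\text{on }G.$$
The function $\tilde\psi=\psi-\frac{c}{\tau-1}\beta$ then satisfies $\tilde\psi(x^+)\ge\tau\tilde\psi(x)$ on $G$ and equals $\psi$ on $F$. It is a barrier for $G$, a contradiction.

By induction, there are $\sigma>1$ and $e\in F$ with $(e,\sigma e)\in G$ and $F+\varepsilon e\subset\mathcal N$ for all $\varepsilon>0$. Write $K=F+\operatorname{cone}\{g_1,\dots,g_q\}$ with $\beta(g_i)=1$. Choose a successor of each $g_i$ and write it as
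$$\sum_jm_{ij}g_j+f_i,\qquad m_{ij}\ge0,\quad\sum_jm_{ij}\le1,\quad f_i\in F.$$
Then $g_i+\varepsilon e$ has the successor
$$\sum_jm_{ij}(g_j+\varepsilon e)+d_i,\qquad d_i=f_i+\Big(\sigma-\sum_jm_{ij}\Big)\varepsilon e\in\mathcal N .$$
Apply Proposition 1(b) with $Y=\mathbb R^q_+$, $\Pi y=\sum y_i(g_i+\varepsilon e)$, $My=\sum y_i$ and $E=\operatorname{cone}\{d_i\}$. It gives $g_i+\varepsilon e\in\mathcal N$ for every $\varepsilon>0$. Since $\mathcal N$ is a convex cone, (8) follows.

**Case 2:** *no such $\beta$ exists.*

*Step 1: a polynomial family of eigenvectors.* The first alternative of Proposition 6(b) holds for all $\sigma>1$ close to $1$. Otherwise, a limit of normalized functions $p$ as $\sigma\downarrow1$ would put us in Case 1.

Write $G=\{\zeta\in\operatorname{span}G:s_i(\zeta)\ge0\ \forall i\}$, where no $s_i$ vanishes identically on $G$. For small $h>0$, the following linear system in $e$ is solvable:
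$$(e,(1+h)e)\in\operatorname{span}G,\qquad s_i(e,(1+h)e)\ge1\quad\forall i.$$
We use the rational dependence on $h$, as in the small-discount analysis of [5]. One basis gives a basic solution along a sequence $h\downarrow0$, and this solution is rational in $h$. Rational functions have constant sign for small $h>0$, so it is feasible for all small $h>0$.

Multiplying by the square of a common denominator gives a polynomial $e(h)=\sum_{k=0}^de_kh^k$ with
$$\zeta(h)=(e(h),(1+h)e(h))\in\operatorname{ri}G\qquad\text{for small }h>0.$$

*Step 2: one eigenvector lies in $\mathcal N$.* Put $v_j=\sum_{k\le j}e_kh^k$ and $v_{-1}=0$. For $0\le j\le d$, the truncation of $\zeta$ at degree $j$ is
$$(v_j,\ v_j+hv_{j-1}). \tag{9}$$
All coefficients of $\zeta$ lie in $\operatorname{span}G$. The lowest nonzero coefficient of each polynomial $s_i(\zeta(h))$ is positive, so all its truncations are nonnegative for small $h>0$. Fix such an $h$. Then every pair (9) belongs to $G$.

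Proposition 1(b), with $Y=\mathbb R_+$, $\Pi y=yv_j$, $My=y$, $y^+=y$ and $E=\operatorname{cone}\{v_{j-1}\}$, gives $v_j\in\mathcal N$ by induction on $j$. With $e=v_d$ and $\sigma=1+h$, we obtain
$$e\in\mathcal N,\qquad (e,\sigma e)\in\operatorname{ri}G .$$

*Step 3: so does a neighbourhood of it.* Take $\Lambda$ from Proposition 6(a). Its spectral radius is below $\sigma$, so some polyhedral norm on $S$ satisfies $\|\Lambda x\|\le\sigma\|x\|$. Scale this norm so that $(e+x,\sigma e+\Lambda x)\in G$ whenever $\|x\|\le1$.

The real Jordan form gives $\Lambda$-invariant subspaces $\{0\}=S_0\subset\dots\subset S_q=S$. On each quotient $S_j/S_{j-1}$, the map $\Lambda$ acts as a scalar or a scaled rotation, of modulus at most $1$. Hence there are linear maps $M_j$ on $S_j$, with kernel $S_{j-1}$, such that $|M_j\Lambda x|\le|M_jx|$. Let
$$Y_j=\{(x,\alpha):x\in S_j,\ \|x\|\le\alpha\},\qquad\Pi(x,\alpha)=x+\alpha e .$$
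The map $(x,\alpha)\mapsto(\Lambda x,\sigma\alpha)$ preserves $Y_j$ and satisfies (3) with $M(x,\alpha)=M_jx$. Moreover, $Y_j\cap\ker M=Y_{j-1}$ and $\Pi Y_0=\operatorname{cone}\{e\}\subset\mathcal N$. Proposition 1(b) gives successively $\Pi Y_j\subset\mathcal N$. Thus $x+\alpha e\in\mathcal N$ whenever $x\in S$ and $\alpha\ge\|x\|$.

*Step 4: conclusion.* Define
$$\psi(x)=\inf\{\alpha\ge0:x+\alpha e\in\mathcal N\},\qquad x\in S.$$
This function is finite by Step 3. It is sublinear because $\mathcal N$ is a convex cone, and hence it is Lipschitz.

If $(x,x^+)\in G$ and $x^++\alpha e\in\mathcal N$, then $x+(\alpha/\sigma)e\in\mathcal N$ by Proposition 1(c). Therefore $\psi(x^+)\ge\sigma\psi(x)$ on $G$. Since there is no barrier, $\psi=0$ on $K$. Together with $e\in\mathcal N$, this proves (8). ∎

It remains to treat the boundary of $K$. Call a face $F$ of $K$ *periodic* if $G^L(F)\subset F$ for some $L\ge1$. With the least such $L$, the relation $G_F=G^L\cap(F\times F)$ is a process on $F$. The cone $K$ itself is periodic.

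**Proposition 8.** Let $G$ be a process on $K$. Every $v\in K$ can be steered in finitely many steps into the relative interior of a periodic face. If $G$ is tempered, then $K$ is graded.

*Proof:* For a face $F$, let $\Phi(F)$ be the smallest face containing $G(F)$. Let $D\subset K$ be nonempty and convex, and let $F$ be the smallest face containing it. Then $D$ contains a point $x\in\operatorname{ri}F$.

For any $x'\in F$ we can write $x=\delta x'+x''$ with $\delta>0$ and $x''\in F$. It follows that $\delta G(x')+G(x'')\subset G(D)$. Every face containing $G(D)$ therefore contains $G(x')$. Hence the smallest face containing $G(D)$ is $\Phi(F)$.

By induction, the convex set $G^t(D)$ lies in $\Phi^t(F)$ and meets its relative interior. The sequence $\Phi^t(F)$ eventually repeats. Taking $D=\{v\}$ proves the first claim.

If $G$ is tempered, so is each $G_F$, by sampling trajectories. Propositions 5, 7 and 1(d) give $\operatorname{ri}F\subset\mathcal N(G)$ for every periodic face. By Proposition 1(c), $K\subset\mathcal N(G)$. Proposition 1(a), applied to generators of $K$, shows that $K$ is graded. ∎

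### D. Main results

**Theorem 1.** Let Assumption 1 hold and let $X$ be null controllable. Let $X_0\subset X$ be a polyhedron whose nonzero recession directions lie in $\operatorname{ri}X_\infty$. Then some polyhedron $X'$ with $X_0\subset X'\subset X$ carries a stabilizing PWA law with polynomial transients. This law is given by a linear program (2).

*Proof:* Write $X_0=P+(X_0)_\infty$ with $P\subset X_0$ a polytope. By Propositions 5, 7 and 1(a), some graded cone $C$ contains $(X_0)_\infty$. Take $T$ from Proposition 2.

Each vertex of $P$ can be steered into $T$ and kept there, so $P\subset\operatorname{Pre}^N(T)$ for some $N$. Adding $G$-trajectories that stay in $C$ gives $X_0\subset\operatorname{Pre}^N(T+C)$. Apply Propositions 3 and 4. ∎

**Theorem 2.** Under Assumption 1, the following are equivalent.

(a) For every $\rho>1$ there is a $c$ such that every $x_0\in X$ starts a $\Gamma$-trajectory that converges to $0$ and satisfies $|x_t|\le c\rho^t(1+|x_0|)$.

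(b) $X$ is null controllable and $\Gamma_\infty$ is tempered.

(c) There is a stabilizing PWA law on $X$ with polynomial transients.

(d) A linear program (2) with a unique solution gives a stabilizing law on $X$ with polynomial transients.

If $u$ is bounded on $Z$, or if $X_\infty$ is a subspace, these conditions are also equivalent to null controllability of $X$.

*Proof:* (a)⇒(b). Fix $v\in K$ and $\rho>1$. Take the trajectories from $Rv$, divide them by $R$, and let $R\to\infty$ along a diagonal subsequence. Since $\Gamma$ lies within bounded distance of $G$, the limit is a $G$-trajectory from $v$. It is bounded by $c\rho^t|v|$.

(b)⇒(c). By Proposition 8, $K$ is graded. Repeat the proof of Theorem 1 with $X_0=X$ and $C=K$.

(c)⇒(a) is immediate, and (c)⇔(d) is Proposition 4.

For the last assertion, let $X$ be null controllable. If $K$ is a subspace, then $K=\operatorname{ri}K$, and Theorem 1 with $X_0=X$ gives (c). If $u$ is bounded on $Z$, then $G=\{(x,Ax):x\in K\}$. By Propositions 5 and 6(a), the restriction of $A$ to $\operatorname{span}K$ has spectral radius at most $1$. Hence (b) holds. ∎

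### E. A finite test

Elementary barriers are eigenvector obstructions of the kind used in [1], [7]. They characterize temperedness when tested on every periodic face.

**Proposition 9.** A process $G$ on $K$ is tempered if and only if $G_F$ has no elementary barrier for any periodic face $F$.

*Proof:* Necessity follows from Proposition 5, since each $G_F$ is tempered when $G$ is.

For sufficiency, let $r(v)$ be the infimum of the $\rho>0$ for which some trajectory from $v$ is $O(\rho^t)$. It is finite by (F3). It is invariant under positive scaling, and
$$r(v+v')\le\max\{r(v),r(v')\},\qquad r(x)\le r(x^+)\ \text{ on }G .$$

Suppose that $r>1$ somewhere, and take a periodic face $F$ of least dimension on which this happens. By (F3), the intermediate states of a transition $(x,x^+)\in G^L$ can be chosen of norm at most $c(|x|+|x^+|)$. The growth rate for $G_F$ is therefore $r^L$. Periodic faces of $G_F$ are periodic for $G$.

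Replacing $G$ by $G_F$, we may thus assume that $F=K$ and that $r\le1$ on every proper periodic face. By Proposition 8,
$$\text{every }v\text{ with }r(v)>1\text{ can be steered into }\operatorname{ri}K. \tag{10}$$
Let $\rho=\max_Kr>1$, which is attained at a generator. We show that both alternatives of Proposition 6(b), with $\sigma=\rho$, are impossible.

*Suppose that $(e,\rho e)\in\operatorname{ri}G$.* Take $\Lambda$ from Proposition 6(a), and put
$$e_\sigma=(\sigma I-\Lambda)^{-1}(\rho I-\Lambda)e.$$
The pair $(e_\sigma,\sigma e_\sigma)$ lies in $\operatorname{span}G$ and tends to $(e,\rho e)$ as $\sigma\to\rho$. The powers $(\Lambda/\sigma)^t$ are uniformly bounded for $\sigma$ near $\rho$. Hence there is an $\varepsilon>0$ such that $\sigma^te_\sigma+\Lambda^tx$ is a trajectory for all $\sigma$ near $\rho$ and all $x\in S$ with $|x|<\varepsilon$.

Choose $1<\theta<\rho<\theta'$ in this range with $|e_\theta-e_{\theta'}|<\varepsilon$. Then $r\le\theta$ on a neighbourhood of $e_{\theta'}$ in $S$.

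Any $v\in\operatorname{ri}K$ can be written as $\delta e_{\theta'}+v'$ with $\delta>0$ and $v'\in K$. Some trajectory $v'_t$ from $v'$ is $o(\theta'^{\,t})$. The trajectory $\delta\theta'^{\,t}e_{\theta'}+v'_t$ therefore enters the cone over that neighbourhood, so $r(v)\le\theta$. By (10), $r\le\theta$ on $K$, a contradiction.

*Suppose that the function $p$ exists.* Its zero set in $K$ is a proper periodic face. The generators $g_i$ of $K$ with $r(g_i)>1$ can therefore be scaled so that $p(g_i)=1$.

By (10), each $g_i$ reaches $\operatorname{ri}K$. From there a transition in $\operatorname{ri}G$ is available, and it makes the inequality for $p$ strict. Hence, for some $N$ and some $\theta\in(1,\rho)$, each $g_i$ reaches in $N$ steps a state with $p\le\theta^N$. Write this state as
$$\sum_jm_{ij}g_j+f_i,\qquad m_{ij}\ge0,\quad\sum_jm_{ij}\le\theta^N,\quad f_i\in K,\quad r(f_i)\le1 .$$
Repeat these $N$ steps on the $g_j$ components, and let every $f_i$ produced follow a fixed $O(\theta^t)$ trajectory. The sum is a trajectory of size $O(t\theta^t)$. Again $r\le\theta$ on $K$, a contradiction. ∎

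**Theorem 3.** Let Assumption 1 hold and let $0\in\operatorname{int}Z$. Conditions (a)–(d) of Theorem 2 hold if and only if:

1. $(A,B)$ is stabilizable;
2. every state of $X$ can be steered into $\operatorname{int}X$;
3. $G_F$ has no elementary barrier for any periodic face $F$ of $X_\infty$.

For rational data, these conditions are decidable.

*Proof:* Necessity follows from Theorem 2(b) and Proposition 9.

Conversely, condition 1 gives a stabilizing linear gain. A small ball of an adapted polyhedral norm is then a contractive polytope $T$. By condition 3 and Propositions 9 and 8, $K$ is graded.

Note that $\operatorname{int}X=\bigcup_{0<\theta<1}\theta X$, and that each $\theta X$ is controlled invariant. Write $X=P+K$ with $P$ a polytope. Condition 2, applied to the vertices of $P$, gives $N$ and $\theta<1$ with $X\subset\operatorname{Pre}^N(\theta X)$. By scaling, $X\subset\operatorname{Pre}^{jN}(\theta^jX)$ for all $j$. For large $j$ we have $\theta^jX=\theta^jP+K\subset T+K$. Proposition 3 now gives (c).

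We turn to decidability. The sets $\operatorname{Pre}^N(\operatorname{int}X)$ increase with $N$. If such a set meets a face of $X$, then by convexity it contains the relative interior of that face. The sequence is therefore constant once $N$ reaches the number of faces of $X$.

The periodic faces and their periods are computed from the finite map $\Phi$ in the proof of Proposition 8. All three conditions thus reduce to finitely many first-order statements over the reals, which are decidable by Tarski's theorem. ∎

The construction is summarized below.

---
**Algorithm 1** Stabilizing linear program on an unbounded polyhedron

*Input:* $(A,B,Z)$ satisfying Assumption 1 and Theorem 2(b).
*Output:* $H_x,H_z,H_u,h_0$.

1. Construct a contractive polytope $T$ (Proposition 2).
2. Construct the steps that make $K$ graded (Propositions 7 and 8).
3. Find $N$ with $\operatorname{Pre}^N(T+K)=X$.
4. Solve (7) parametrically to obtain $\kappa$.
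5. Convert $\kappa$ into (2) (Proposition 4).

---

## IV. EXAMPLES

### Example 1

Let $R$ be a planar rotation by an irrational multiple of $\pi$, and let $b\in\mathbb R^2\setminus\{0\}$. Consider the system with state $(y,s)\in\mathbb R^2\times\mathbb R$ and inputs $v,w$:
$$y^+=Ry+bv,\qquad s^+=s+w,\qquad |v|\le1,\qquad w\ge\|y\|_\infty-1 .$$
The last constraint is mixed, one-sided and unbounded. Here $X=\mathbb R^3$, the origin is interior to $Z$, and $(A,B)$ is controllable.

The process at infinity is $y^+=Ry$, $s^+\ge s+\|y\|_\infty$, which is tempered. By Proposition 9 and Theorem 3, one linear program stabilizes the system globally. A grading is $\{0\}\subset\{y=0\}\subset\mathbb R^3$, with the functions $|s|$ and $|y|$ in (3).

### Example 2

The usual stability argument of predictive control cannot prove Theorem 2, even in the classical case of the triple integrator
$$x_1^+=x_1+x_2,\qquad x_2^+=x_2+x_3,\qquad x_3^+=x_3+u,\qquad |u|\le1 .$$
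From $(0,0,a)$ with $a$ large, every trajectory has $x_3\ge a/2$ up to time $a/2$. It therefore reaches $x_1\ge ca^3$.

A convex, radially unbounded, piecewise quadratic function grows at least linearly and at most quadratically. It cannot be nonincreasing along such a trajectory for large $a$. Hence no value function of a jointly convex parametric linear or quadratic program is a radially unbounded Lyapunov function here, although a program (2) stabilizes the system.

### Example 3

The condition on transients is not always automatic. Consider
$$a^+=2a-v,\qquad b^+=w,\qquad b\ge-1,\quad |v|\le b+2,\quad -1\le w\le3b+4 .$$
Let $v$ be the point of $[-b-2,b+2]$ nearest to $2a$, and let $w=\min\{3b+4,\,2|2a-v|\}$. While the first term is the minimum, $b+2$ triples and $|a|$ at most doubles. The second term thus eventually becomes the minimum, and the origin is then reached within two steps. Near the origin it is reached in one step. So $X=\{b\ge-1\}$ is null controllable, and this PWA law stabilizes it.

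On the periodic face $\{b=0\}$ of $K$, the function $a$ is an elementary barrier. By Theorems 2 and 3, no stabilizing law on $X$ has polynomial transients. Theorem 1 still gives such a law on a polyhedron containing any prescribed cone $\{b\ge\varepsilon|a|\}$ with $\varepsilon>0$.

## V. CONCLUSIONS

On a controlled invariant polyhedron, null controllability with subexponential transients is equivalent to stabilization with polynomial transients by one parametric linear program with one auxiliary variable. For bounded inputs, and on the whole state space, null controllability alone is enough. When the origin is interior to the constraints, the existence of such a program is decidable.

Two questions remain open. The first is how large the program must be. The second is whether every null controllable invariant polyhedron admits a stabilizing PWA law when, as in Example 3, a boundary face of its recession cone forces exponential transients.
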